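# Three Coupling Layers Generate Every Positive Hölder Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupling flows allow sampling and density evaluation in one parallel step per layer. The classical proof of their universality rests on the Rosenblatt transformation and uses as many layers as there are dimensions, and Papamakarios et al. asked whether fewer suffice. For general targets, the known dimension-free answer is only approximate, and its conditioning degenerates with the accuracy. We assume that the target density on $[0,1]^d$ is of class $C^{k,\alpha}$ and bounded away from zero. We show that, in every dimension, it is generated *exactly* by three coupling layers of the same regularity. Two layers do not suffice for $d\ge7$, and no finite number suffices if every layer updates at least two coordinates. With four layers, the Hölder norms of all layers and their inverses are polynomial in $d$, in the norm of the density and in the reciprocal of its minimum. On $\mathbb R^d$, if no uniform bounds are required, two layers are enough.

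**Keywords:** Normalizing Flows • Coupling Layers • Rosenblatt Transformation • Depth and Conditioning • Metric Entropy

**MSC 2020:** 68T07, 62G07, 26B40

## 1 Introduction

A normalizing flow models a distribution as the image of noise under an invertible map. To be useful, the map, its inverse and its Jacobian determinant must all be cheap to evaluate. Coupling layers [4, 5] achieve this by freezing some coordinates and transforming each of the others by a monotone function of itself, which may depend on the frozen ones. The monotone functions were affine at first, while later architectures admit flexible ones [7, 17]. In both directions, the number of sequential steps equals the number of layers.

How many layers are needed? The Rosenblatt transformation [19] generates any sufficiently regular density on a $d$-dimensional space exactly, and it factors into $d$ coupling layers. This is the universality argument in the review of Papamakarios, Nalisnick, Rezende, Mohamed and Lakshminarayanan [18]. Such a flow is no faster than an autoregressive model, and the review continues: "It is an open problem whether it's possible to obtain a universal approximator by composing strictly fewer than $\mathcal O(D)$ coupling layers."

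Much has since been learned about approximation. Universality without a bound on the depth was proved in [20, 11]. The depth $2\lceil\log_2d\rceil$ was proposed in [8] in order to capture all correlations between coordinates. The closest result to ours is due to Koehler, Mehta and Risteski [13]. They approximate every compactly supported density in Wasserstein distance by three affine layers, which answers the question in that metric. However, the condition number of their flow diverges as the error tends to zero, and its Jacobian determinant is constant, so that the densities need not converge [6]. Well-conditioned approximations were obtained in [15] for padded log-concave targets and in [6] for general ones, in both cases with a depth that grows with the accuracy. Exact representation at bounded depth is known for Gaussians [13]. For general densities, we know of no exact construction of depth $o(d)$.

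Our starting point is the work of Asatryan, Gottschalk, Lippert and Rottmann [2] on generative adversarial learning. They observed that the Rosenblatt transformation of a positive $C^{k,\alpha}$-density and its inverse are again of class $C^{k,\alpha}$. The target is therefore *realizable* in a bounded hypothesis space, and no approximation argument is needed.

In this work we show that realizability survives the restriction to coupling flows of constant depth. Three layers generate every density in the class of [2] exactly (Theorem 3.5), and three is the minimum for $d\ge7$ (Theorem 5.1). A fourth layer makes all norms polynomial in the dimension and in the constants of the class (Theorem 4.4). For Gaussian noise on $\mathbb R^d$, with no uniform bounds imposed, two layers suffice (Theorem 5.3). This settles the problem of [18] in the exact sense in which universality is proved there.

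The construction uses one coordinate as a switch, which selects the map applied to all the others. Two Rosenblatt layers give the switch any conditional law we like, before and after it is used. We then employ the Rosenblatt transformation in two further ways. Its linearization splits a small error into $d-1$ one-dimensional errors, which different positions of the switch can remove simultaneously. Moreover, its two orderings in the plane combine into area preserving maps, which mix the cube without creating exponentially large Jacobian determinants.

Several ingredients have precedents. Reading a coordinate as a mixing variable is a familiar device, see e.g. [9]. The coordinatewise splitting of the error goes back to Moser [16], and transport along a few non-commuting directions is the theme of [12]. Mixing by fast oscillations appears in [1, 3, 13]. Our lower bounds use the entropy method that Kolmogorov applied to Vitushkin's theorem on superpositions [14].

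**Outline.** Section 2 introduces coupling flows and reduces the problem to two conditions on marginals. Section 3 states our assumptions and proves realizability with three layers. Section 4 gives the polynomial bounds. Section 5 shows that the depth is optimal and discusses two relaxations of the problem. Section 6 summarizes and lists open questions. Appendix A contains the Hölder estimates, and Appendix B states two classical results that we use.

## 2 An Outline of Coupling Flows

Let $I=[0,1]$. The noise is uniform on $I^d$, so that its density is $1$. In this section all functions are of class $C^1$. For a diffeomorphism $\Phi$ with Jacobian determinant $J_\Phi>0$ and a function $g$, we write
$$\Phi^*g=(g\circ\Phi)J_\Phi,\qquad \Phi_*g=(\Phi^{-1})^*g .$$
We say that $\Phi$ *generates* $f$ if $\Phi_*1=f$.

**Definition 2.1.** Let $\emptyset\ne B\subset\{1,\dots,d\}$ have complement $A$. A *coupling layer* with *active set* $B$ is a map $T:I^d\to I^d$ of the form
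$$T_i(x)=x_i\quad(i\in A),\qquad T_i(x)=\int_0^{x_i}g_i(z,x_A)\,dz\quad(i\in B),$$
where each $g_i(\cdot,x_A)$ is a positive probability density on $I$. The coordinates in $A$ are *passive*. A *flow* with *pattern* $(B_1,\dots,B_L)$ applies layers with these active sets, in this order.

Layers with a given active set form a group. A layer with $A=\emptyset$ is called *elementwise*. Conjugation by an elementwise map preserves the active set of a layer. Hence, if the sets of a pattern cover all coordinates, elementwise maps applied before or after a flow can be absorbed without changing its pattern.

We put $m=d-1$ and write $x=(t,y)\in I\times I^m$. For a function $\pi$ on $I^d$, let
$$\bar\pi(y)=\int_0^1\pi(t,y)\,dt .$$
A flow in which $t$ is always passive has the form $\Psi(t,y)=(t,\Psi_t(y))$ and is called *controlled*.

**Proposition 2.2.** *Let $f,\rho$ be positive densities on $I^d$, and let $\Psi$ be a controlled flow with pattern $(B_1,\dots,B_r)$ such that*
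$$\overline{\Psi^*\rho}=1,\qquad\bar\rho=\bar f. \tag{2.1}$$
*Then $f$ is generated by a flow with pattern $(\{t\},B_1,\dots,B_r,\{t\})$.*

*Proof.* For a positive density $\pi$, let $\psi_\pi$ be the layer with active set $\{t\}$ and conditional density $\pi/\bar\pi$. This is one step of the Rosenblatt transformation, and $\psi_\pi^*\bar\pi=\pi$. The flow
$$(\psi_f^{-1}\circ\psi_\rho)\circ\Psi\circ\psi_{\Psi^*\rho}^{-1}$$
sends $1$ successively to $\Psi^*\rho$, to $\rho$ and to $f$. ∎

**Remark 2.3.** Linearization at the identity suggests, wrongly, that $d$ layers are necessary. To first order, a layer changes the density by a sum of functions of $(x_i,x_A)$, $i\in B$, each with mean zero in $x_i$. This sum is orthogonal to $\prod_{j\in S}\cos(2\pi x_j)$ unless $|S\cap B|=1$. Given fewer than $d$ active sets, linear algebra over $\mathbb F_2$ yields a set $S\ne\emptyset$ that meets each of them in an even number of points. We will therefore linearize around a flow that is far from the identity.

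## 3 Sweeps, Plans and Realizability

For fixed $\Psi$, the conditions (2.1) are linear in $\rho$. We construct a $\Psi$ for which every sufficiently good approximate solution can be corrected to an exact one.

### 3.1 Assumptions

Fix an integer $k\ge1$ and $\alpha\in(0,1]$. We use the Hölder norm
$$\|g\|=\max_{|\beta|\le k}\|D_\beta g\|_\infty+\max_{|\beta|=k}\ \sup_{x\ne x'}\frac{|D_\beta g(x)-D_\beta g(x')|}{|x-x'|^\alpha}.$$
The *size* of a positive function $g$ is $\max\{\|g\|,1/\min g\}$. Let $\mathcal F_d$ be the set of probability densities on $I^d$ of finite size. This is the class considered in [2].

**Assumption 3.1.** We have $d\ge2$, and the target $f\in\mathcal F_d$ has size at most $K$, where $K\ge2$.

The size of a layer or of a flow is the largest size of its conditional densities $g_i$. From now on it is required to be finite, so that flows generate members of $\mathcal F_d$. The same kind of regularity is imposed on triangular maps in [22].

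We call a quantity *polynomial* in $a,b,\ldots\ge1$ if it is at most $(2ab\cdots)^C$. In Sections 3 and 4, $C$ and the constants in $O(\cdot)$ depend only on $k$ and $\alpha$. By Lemma A.1, the usual operations preserve polynomial bounds, which we use without further mention. In particular, the size of a layer controls the Hölder norms of the layer and of its inverse, and hence its condition number. The Jacobian determinant is an exception. It has up to $d$ factors and must be controlled separately.

### 3.2 Removal of small errors

Fix a smooth $\xi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and $\xi=1$ on $[\frac13,\frac23]$. Fix also a smooth probability density $\zeta$ with compact support in $(\frac13,\frac23)$. The maps
$$h_v(z)=\frac{e^vz}{1-z+e^vz}\qquad(v\in\mathbb R,\ z\in I)$$
form a one-parameter group of diffeomorphisms of $I$, and
$$\partial_vh_v=h_v(1-h_v),\qquad h_v'(z)=\frac{h_v(z)(1-h_v(z))}{z(1-z)}=\frac{e^v}{(1-z+e^vz)^2}\in[e^{-|v|},e^{|v|}]. \tag{3.1}$$
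Let $H_{j,v}$ apply $h_v$ to the coordinate $y_j$ and fix all others. Put $t_j=2mt-j+1$ for $1\le j\le m$. The *sweep* is defined for $0\le t\le\frac12$ by
$$\Psi_t=H_{j,\,t_j\xi(t_j)}\qquad\text{if }t_j\in[0,1].$$
It moves one coordinate at a time, so its Jacobian determinant lies in $[1/e,e]$.

**Lemma 3.2.** *Let $\Psi$ be a controlled flow that equals the sweep for $t\le\frac12$, and let $\Delta\in C^{k,\alpha}(I^m)$ have integral zero. There is a function $\sigma$ on $I^d$ such that*
$$\bar\sigma=\Delta,\qquad\overline{\Psi^*\sigma}=0,\qquad\|\sigma\|_\infty\le c_0m\|\Delta\|_\infty,$$
*where $c_0\ge1$ is absolute. Moreover, $\|\sigma\|\le(2m)^C\|\Delta\|$, and $\sigma$ vanishes unless $t_j\in[\frac13,\frac23]$ for some $j$.*

*Proof.* Let $\Delta_j$ be the integral of $\Delta$ over $y_{j+1},\dots,y_m$, so that $\Delta_0=0$ and $\Delta_m=\Delta$. The functions $a_j=\Delta_j-\Delta_{j-1}$ satisfy $\sum_ja_j=\Delta$ and $\int_0^1a_j\,dy_j=0$. Displaying only the variable $z=y_j$, we put
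$$A_j(z)=\int_0^za_j,\qquad b_j(z)=\frac{A_j(z)}{z(1-z)}=\int_0^1\big[a_j(rz)-a_j(z+r(1-z))\big]\,dr .$$
The last equality uses $A_j(1)=0$. It shows that $\|b_j\|\le4\|\Delta\|$ and $\|b_j\|_\infty\le4\|\Delta\|_\infty$. By (3.1), $H_{j,v}^*b_j=A_j(h_v(z))/(z(1-z))$, and therefore
$$\partial_vH_{j,v}^*b_j=H_{j,v}^*a_j. \tag{3.2}$$
Now define
$$\sigma(t,y)=2m\sum_{j=1}^m\big[\zeta(t_j)a_j(y)+\zeta'(t_j)b_j(y)\big].$$
The summands have disjoint supports, which gives the bounds. Integration over $t$ gives $\bar\sigma=\Delta$. On the support of the $j$-th summand we have $\Psi_t=H_{j,t_j}$. By (3.2), this summand contributes
$$\int_0^1\partial_v\big[\zeta(v)H_{j,v}^*b_j\big]\,dv=0$$
to $\overline{\Psi^*\sigma}$. ∎

### 3.3 From plans to flows

Approximate solutions of (2.1) will come from randomized procedures of a simple kind: draw $y$ uniformly, choose an index $i$ with probability $\lambda_i(y)$, and return $\Phi_i(y)$.

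**Definition 3.3.** Let $\mathbf B$ be a pattern of length at most two whose sets cover the coordinates of $y$. A map $\Phi$ of $I^m$ is *reachable with size $R$* if $\Phi=\Psi_1$ for a controlled flow $\Psi$ with pattern $\mathbf B$ such that every layer is the identity on $\{t=0\}$, and both $\Psi$ and $J_\Psi$ have size at most $R$.

A *plan* of size $R$ consists of $n\le R$ such maps $\Phi_i$ and of functions $\lambda_i\ge0$ with $\|\lambda_i\|\le R$ and $\sum_i\lambda_i=1$. Its *output* is the density $\sum_i\Phi_{i*}\lambda_i$.

**Proposition 3.4.** *Let Assumption 3.1 hold and put $\varepsilon=1/(36c_0mK)$. There is a density $p\in\mathcal F_m$ of size at most $CK$ with the following property. If a plan with pattern $\mathbf B$ and size $R$ has an output $p'$ with $\|p'-p\|_\infty\le\varepsilon$, then $f$ is generated by a flow with pattern $(\{t\},\mathbf B,\{t\})$ whose size is polynomial in $d,K,R$.*

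*Proof.* We first reserve some mass for the correction. With $\Psi_t$ denoting the sweep, let
$$\pi_0(t)=\frac1{3K}\sum_{j=1}^m\xi(t_j),\qquad \ell=\int_0^1\pi_0\,dt,\qquad r_0=\int_0^{1/2}\pi_0(t)\,\Psi_{t*}1\,dt .$$
Then $\ell\le\frac1{6K}$, $0\le r_0\le\frac1{2K}$ and $\|r_0\|\le C$. Hence
$$p=\frac{\bar f-r_0}{1-\ell}$$
is a density of size at most $CK$, and $p\le2K$.

Given the plan, let $\Psi^{(i)}$ be the controlled flow that reaches $\Phi_i$, and put $\tau_i=2n(t-\frac12)-i+1$. We extend the sweep to $t\in[\frac12,1]$, layer by layer, by
$$\Psi_t=\Psi^{(i)}_{\xi(\tau_i)}\qquad\text{if }\tau_i\in[0,1].$$
Near each junction all layers are the identity. Thus $\Psi$ is a controlled flow with pattern $\mathbf B$, and both $\Psi$ and $J_\Psi$ have polynomial size. Also, $\Psi_t=\Phi_i$ whenever $\zeta(\tau_i)\ne0$. With $\delta=\varepsilon/(2K+3R)$, put
$$\pi(t,y)=\delta+\pi_0(t)+(1-\ell-\delta)\sum_{i=1}^n2n\,\zeta(\tau_i)\lambda_i(y).$$
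Then $\pi\ge\delta$ and $\bar\pi=1$. The error in the second condition of (2.1) is
$$\Delta=\bar f-\overline{\Psi_*\pi}=(1-\ell-\delta)(p-p')+\delta\big(p-\overline{\Psi_*1}\big).$$
It has integral zero, and $\|\Delta\|_\infty\le2\varepsilon$ because $\Psi_*1\le3R$.

Lemma 3.2 provides a function $\sigma$ with $|\sigma|\le\frac1{18K}$. On its support we have $\Psi_*\pi\ge\frac1{3eK}\ge\frac1{9K}$. Consequently
$$\rho=\Psi_*\pi+\sigma\ \ge\ \tfrac12\Psi_*\pi$$
is a positive density, and it satisfies (2.1). Since $\Psi_*\pi=(\pi/J_\Psi)\circ\Psi^{-1}$, both $\rho$ and $\Psi^*\rho$ have polynomial size. So does the flow of Proposition 2.2. ∎

### 3.4 Realizability with three layers

**Theorem 3.5.** *Under Assumption 3.1, $f$ is generated by a flow with pattern $(\{1\},\{2,\dots,d\},\{1\})$. Its size is bounded in terms of $d,k,\alpha$ and $K$.*

*Proof.* Take $p$ and $\varepsilon$ from Proposition 3.4. The tensor product Bernstein polynomials of $p$ converge to $p$ uniformly. After normalization, each of them is a convex combination of products of beta densities. Mixing every factor with a small amount of the uniform density, we obtain constants $\lambda_i\ge0$ with sum one and smooth positive densities $p_{ij}$ on $I$ such that
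$$\Big\|\sum_i\lambda_i\prod_{j=1}^mp_{ij}(y_j)-p\Big\|_\infty\le\varepsilon. \tag{3.3}$$
Let $\Phi_i$ be the elementwise map whose components are the quantile functions of the $p_{ij}$. It is reached by the single controlled layer $\Psi_t=(1-t)\,\mathrm{id}+t\Phi_i$. The sum in (3.3) is the output of the plan $(\Phi_i,\lambda_i)$, so Proposition 3.4 applies. The degree of the polynomials and the amount of mixing can be chosen in terms of $m$, $\varepsilon$ and the size of $p$ alone, which gives the last assertion. ∎

## 4 Quantitative Estimates of the Conditioning

The plan in Theorem 3.5 has exponentially many maps, with exponentially large Jacobian determinants. In this section we replace it by a plan of polynomial size, built mainly from volume preserving maps. Throughout, $0<\eta\le\eta_0$ for a sufficiently small absolute constant $\eta_0$.

We begin in the plane, with coordinates $(u,w)$. A density has one Rosenblatt transformation for each ordering of the coordinates, and both have the density as their Jacobian determinant. One composed with the inverse of the other therefore preserves area.

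**Lemma 4.1.** *There are maps $\Gamma_v$ of $I^2$, depending continuously on $v\in I^2$, that are reachable through area preserving maps with pattern $(\{w\},\{u\})$ and size $\eta^{-C}$, and that have the following property. If $(u,w)\in[\eta,1-\eta]^2$ and $v$ is uniform, there is a uniformly distributed $Z\in I^2$ with $\mathbb E|\Gamma_v(u,w)-Z|\le C\eta$.*

*Proof.* Let $\kappa$ be the $1$-periodic function with $\kappa(z)=\zeta(z/\eta)/\eta$ on $I$, and let $P(z)=\int_0^z\kappa$. Then $P(z+1)=P(z)+1$, and $P=1$ on $[\eta,1]$. With $N=\eta^{-5}$, put
$$\gamma(u,w)=\kappa(w-u-v_1)\,\kappa\big(P(w-u-v_1)-Nu-v_2\big).$$
This is the $w$-derivative of $P(P(w-u-v_1)-Nu-v_2)$, so $\int_0^1\gamma\,dw=1$. For $t\in I$, consider the density
$$c=1-t(1-\eta)+t(1-\eta)\gamma\ \ge\eta,$$
and let $c_2(w)=\int_0^1c(z,w)\,dz$. Its two Rosenblatt transformations are
$$\psi_1(u,w)=\Big(u,\int_0^wc(u,z)\,dz\Big),\qquad\psi_2(u,w)=\Big(\frac{\int_0^uc(z,w)\,dz}{c_2(w)},\int_0^wc_2(z)\,dz\Big).$$
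The map $\psi_2\circ\psi_1^{-1}$ preserves area. Since $\psi_2$ is an elementwise map of $w$ followed by a layer with active set $\{u\}$, the composition has pattern $(\{w\},\{u\})$. As a controlled flow it has size at most $\eta^{-C}$, and both layers are the identity at $t=0$. Let $\Gamma_v$ be its value at $t=1$. From now on $t=1$.

For fixed $w$ we have $\gamma(z,w)=G(z,Nz)$, where $G$ is $1$-periodic in its second argument with mean $\kappa(w-z-v_1)$. Moreover, $G$ and its derivative in the first argument are $O(\eta^{-4})$. Freezing the first argument on intervals of length $1/N$ gives, uniformly in $u$ and $w$,
$$\int_0^u\gamma(z,w)\,dz=P(w-v_1)-P(w-u-v_1)+O(\eta).$$
In particular $c_2=1+O(\eta)$, and
$$\psi_2(u,w)=\big(P(w-v_1)-P(w-u-v_1),\ w\big)+O(\eta). \tag{4.1}$$

Now fix $(u,w)\in[\eta,1-\eta]^2$. The fractional parts $z_1=\{u+v_1\}$ and $z_2=\{Nu+v_2\}$ are independent and uniform. With probability at least $1-2\eta$, both are at most $1-\eta$. In that case $\gamma(u,\cdot)$ vanishes on $I$ outside the interval
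$$D=\{z:\ z-z_1\in[0,\eta],\ \ P(z-z_1)-z_2\in[0,\eta]\}.$$
Thus $c(u,\cdot)$ gives mass less than $\eta$ to $I\setminus D$, and $\psi_1^{-1}(u,w)=(u,\tilde w)$ with $\tilde w\in D$. Since $\tilde w-z_1+u\in[\eta,1]$,
$$P(\tilde w-v_1)-P(\tilde w-u-v_1)=P(\tilde w-z_1+u)-P(\tilde w-z_1)=1-z_2+O(\eta).$$
By (4.1), $\Gamma_v(u,w)=(1-z_2,z_1)+O(\eta)$ on this event, so we may take $Z=(1-z_2,z_1)$. ∎

Let $m\ge2$, and group the coordinates of $y$ into pairs $(u,w)$. If $m$ is odd, one coordinate remains unpaired. Let $U$ be the set of $u$-coordinates and $W$ its complement. A uniform law of large numbers now selects polynomially many mixing maps.

**Lemma 4.2.** *Let $p\in\mathcal F_m$ have size at most $M$, and let the unpaired coordinate, if there is one, be uniform under $p$. There are $n\le(mM/\eta)^C$ maps $\Phi_i$, reachable through volume preserving maps with pattern $(W,U)$ and size $\eta^{-C}$, such that*
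$$q=\frac1n\sum_{i=1}^np\circ\Phi_i\quad\text{satisfies}\quad|q-1|\le CmM\eta\ \text{ on }Q=[\eta,1-\eta]^m .$$

*Proof.* Let $\Phi$ apply independent copies of $\Gamma_v$ to the pairs. The partial derivatives of $p$ are bounded by $M$, so Lemma 4.1 gives $|\mathbb E\,p(\Phi(y))-1|\le CmM\eta$ for $y\in Q$.

The function $p\circ\Phi$ takes values in $[0,M]$ and is $\Lambda$-Lipschitz with $\Lambda=(mM/\eta)^C$. The cube $Q$ has an $(\eta/\Lambda)$-net of cardinality at most $\exp(Cm\log(mM/\eta))$. Let $\Phi_1,\dots,\Phi_n$ be independent copies of $\Phi$. By Theorem B.2, the probability that $|q-\mathbb Eq|>M\eta$ at a given point of the net is at most $2e^{-2n\eta^2}$. For $n=\lceil C\eta^{-2}m\log(mM/\eta)\rceil$, some realization has no such point. For this realization, $|q-\mathbb Eq|\le3M\eta$ on $Q$. ∎

The restriction to $Q$ cannot be dropped, because every layer fixes the corners of the cube. The boundary region is, however, thin in some coordinate direction at each of its points. We can therefore empty it and refill it at little cost.

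**Lemma 4.3.** *Let $q$ be as in Lemma 4.2 and $V=\log(1/\eta)$. There are $4m+1$ maps $G_l$, each equal to the identity or to some $H_{j,\pm V}$, and functions $\omega_l\ge0$ with norms polynomial in $m,M,1/\eta$, such that*
$$1\le\sum_l\omega_l\le1+18mM\eta,\qquad\sum_lG_{l*}\omega_l=q+O(mM\eta)\quad\text{on }I^m .$$

*Proof.* Let $\chi_+$ be a rescaled smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,\eta]$ and to $0$ on $[2\eta,1]$. Put $\chi_-(z)=\chi_+(1-z)$ and $\chi_0=1-\chi_+-\chi_-$. The functions
$$\phi_0=\prod_{j=1}^m\chi_0(y_j),\qquad\phi_{j,\pm}=\chi_\pm(y_j)\prod_{i<j}\chi_0(y_i)$$
form a partition of unity, and $\phi_0$ vanishes outside $Q$. Their norms are polynomial, since the factors lie in $[0,1]$ and depend on different variables.

By (3.1), $h_V'\ge1/(9\eta)$ on $[0,2\eta]$, and $h_{-V}'\ge1/(9\eta)$ on $[1-2\eta,1]$. Hence $(H_{j,\pm V})_*\phi_{j,\pm}\le9\eta$. As pairs $(G_l,\omega_l)$ we take
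$$(\mathrm{id},\ \phi_0),\qquad(H_{j,\pm V},\ \phi_{j,\pm}),\qquad\big(H_{j,\mp V},\ (H_{j,\pm V})_*(q\phi_{j,\pm})\big).$$
The weights of the first two kinds add up to $1$. Those of the third kind add up to at most $18mM\eta$, because $q\le M$. The images of the three kinds add up to $\phi_0$, to at most $18m\eta$, and to $(1-\phi_0)q$, respectively. Finally, $\phi_0|1-q|\le CmM\eta$. ∎

We now combine the two lemmas into a single plan.

**Theorem 4.4.** *Let Assumption 3.1 hold with $d\ge3$. Then $f$ is generated by a flow of four layers, with pattern $(\{t\},W,U,\{t\})$ and size at most $(dK)^C$, where $C$ depends only on $k$ and $\alpha$.*

*Proof.* Take $p$ and $\varepsilon$ from Proposition 3.4. If $m$ is odd, let $E$ apply to the unpaired coordinate the quantile function of its marginal under $p$. Otherwise let $E=\mathrm{id}$. Then $\tilde p=E^*p$ satisfies the hypotheses of Lemma 4.2 with $M=(dK)^C$. Let $\Phi_i,q,G_l,\omega_l$ be given by Lemmas 4.2 and 4.3 for $\tilde p$, and put $\hat\omega_l=\omega_l/\sum_{l'}\omega_{l'}$. Since $q\ge1/M$,
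$$q'=\sum_lG_{l*}\hat\omega_l=q\,\big(1+O(mM^2\eta)\big).$$
Consider the maps $E\circ\Phi_i\circ G_l$ with the weights
$$\lambda_{il}=\hat\omega_l\cdot\Big(\frac{\tilde p\circ\Phi_i}{nq}\Big)\circ G_l .$$
The weights add up to one. As $\Phi_i$ preserves volume,
$$\sum_l(\Phi_i\circ G_l)_*\lambda_{il}=\Phi_{i*}\Big(\frac{\tilde p\circ\Phi_i}{n}\cdot\frac{q'}q\Big)=\frac{\tilde p}n\,\big(1+O(mM^2\eta)\big).$$
Summing over $i$ and applying $E_*$, we find that the output is $p\,(1+O(mM^2\eta))$. It is within $\varepsilon$ of $p$ for some $\eta$ with $1/\eta$ polynomial in $d$ and $K$.

To reach $E\circ\Phi_i\circ G_l$, we compose three paths: $(1-t)\,\mathrm{id}+tE$, the volume preserving path to $\Phi_i$, and $H_{j,\pm tV}$ or the identity. The outer two are elementwise, so the pattern remains $(W,U)$. Each of them moves at most one coordinate, so the Jacobian determinant has at most two nontrivial factors and is of polynomial size. The plan therefore has size polynomial in $d$ and $K$, and Proposition 3.4 completes the proof. ∎

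**Remark 4.5.** A polynomial dependence on $K$ is unavoidable. A flow of depth four and size $R$ generates a density with $|\partial_1\log f|\le(dR)^C$. On the other hand, $f=K^{-1}+2(1-K^{-1})x_1$ has size $K$, and $\partial_1\log f=2(K-1)$ at $x_1=0$.

For many high-dimensional targets $K$ is exponentially large in $d$. In that case one may apply the theorem to $S^*f=(f/S_*1)\circ S$, where $S$ is any flow that already fits $f$ roughly. Four layers placed before $S$ make it exact, at a cost polynomial in $d$ and in the size of this likelihood ratio.

## 5 Optimality of the Depth

In [18], passive coordinates may also be transformed elementwise, and permutations may be inserted between the layers. Such maps can be moved to the side of the noise, at the price of conjugating the layers. To cover them, we allow an arbitrary product density $\nu\in\mathcal F_d$ as noise in the lower bounds. Note that $\mathcal F_d$ is an open subset of a closed affine subspace of $C^{k,\alpha}(I^d)$. By Baire's theorem, the complement of a meagre subset is dense.

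**Theorem 5.1.** *The following sets are meagre in $\mathcal F_d$:*

*(a) for $d\ge2$, the images of product densities under flows of any finite depth in which every layer has at least two active coordinates;*

*(b) for $d\ge7$, the images of product densities under flows of depth two.*

*In particular, for $d\ge7$ the least depth that generates all of $\mathcal F_d$ is three.*

*Proof.* Write the generated densities as $f=T_1^*\cdots T_L^*\nu$, where the $T_l$ are layers. Fix their active sets and an integer bound $R$ on the sizes of $\nu$ and of the $T_l$. The resulting set $\mathcal E$ is closed by the Arzelà–Ascoli theorem. As there are countably many such sets, it suffices to show that $\mathcal E$ contains no ball. Suppose that it contains a ball around $f_0$. In this proof, constants may depend on everything except the integer $n$ introduced next. We put $s=k+\alpha>1$.

Divide $I^d$ into $n^d$ cubes $Q$ of side $1/n$. Let $\phi\ge0$ be smooth, compactly supported in $(0,1)^d$, and equal to $1$ within distance $\frac14$ of the center. Let $\phi_Q$ be its rescaled copy on $Q$. For $\omega\in\{0,1\}^{n^d}$, put
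$$b_\omega=c\,n^{-s}\sum_Q\omega_Q\phi_Q,\qquad f_\omega=f_0+b_\omega-\int b_\omega .$$
If $c>0$ is small, then $f_\omega\in\mathcal E$ for all $n$ and $\omega$. We fix a representation of each $f_\omega$.

Suppose that we have selected some of the layers, whose conditional densities depend on at most $r$ variables. Call $\omega$ and $\omega'$ equivalent if they have the same number of ones, and if their selected conditional densities and their factors of $\nu$ lie in the same cells of the partitions in Theorem B.1. For cells of diameter $\epsilon$, the number of classes is at most
$$(n^d+1)\exp(C\epsilon^{-r/s}). \tag{5.1}$$
All functions involved are uniformly Lipschitz. Within a class, the selected layers, their inverses and their Jacobian determinants therefore differ by at most $C\epsilon$ in the supremum norm.

(a) Select all layers, with $r=d-1$. For equivalent $\omega,\omega'$ we get $\|b_\omega-b_{\omega'}\|_\infty\le C\epsilon$. If $\epsilon$ is a small multiple of $n^{-s}$, this forces $\omega=\omega'$. Then (5.1) gives $2^{n^d}\le(n^d+1)\exp(Cn^{d-1})$, which is false for large $n$.

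(b) If two coordinates $x_i,x_j$ are passive in both layers, they are independent under every member of $\mathcal E$. Adding a small multiple of $\cos(2\pi x_i)\cos(2\pi x_j)$ to $f_0$ destroys this property. By (a), we may thus assume that one layer has a single active coordinate, which we call $t$, and that the other has at most two passive coordinates. We select this other layer, with $r=3$.

A layer with active set $\{t\}$ preserves the marginal of the remaining coordinates $y$. If that layer is $T_2$, then $\overline{(T_1^{-1})^*f}=\bar\nu$. If it is $T_1$, then $\bar f=\overline{T_2^*\nu}$. In both cases $\overline{S^*f}$ is determined by the selected data, where $S=T_1^{-1}$ or $S=\mathrm{id}$. Fix a class, and take $S$ from one of its members. For all $\omega,\omega'$ in the class,
$$\big\|\overline{S^*(b_\omega-b_{\omega'})}\big\|_\infty\le C\epsilon. \tag{5.2}$$

Let $\Lambda$ bound the Lipschitz constants of $S$ and $S^{-1}$. Choose at least $c'n^{d-1}$ points $y^i\in I^{d-1}$ at mutual distances of at least $4\Lambda\sqrt d/n$, and let $Q_i$ be a cube containing $S(\frac12,y^i)$. The $y$-part of every point of $S^{-1}(Q_i)$ lies within $\Lambda\sqrt d/n$ of $y^i$. Hence the curve $S(\cdot,\tilde y^i)$ that passes through the center of $Q_i$ meets no other $Q_{i'}$. Along this curve, $\phi_{Q_i}=1$ on a $t$-interval of length at least $1/(4\Lambda n)$.

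If $\omega\ne\omega'$ agree on all cubes other than the $Q_i$, the left side of (5.2) is therefore at least $c''n^{-s-1}$. Taking for $\epsilon$ a small multiple of $n^{-s-1}$, we conclude that each class has at most $2^{n^d-c'n^{d-1}}$ members. By (5.1),
$$2^{c'n^{d-1}}\le(n^d+1)\exp\big(Cn^{3(s+1)/s}\big).$$
This is false for large $n$, since $3(s+1)/s<6\le d-1$. ∎

By part (a), a layer with a single active coordinate is indispensable for exact representation. If every layer has to split the coordinates into equal halves, our bounds persist in an approximate form.

**Corollary 5.2.** *Let Assumption 3.1 hold with $d\ge6$ even, and let $0<\delta<1$. There is a flow $\Phi$ of six layers, each with $d/2$ active coordinates, whose size is polynomial in $d,K,1/\delta$ and which satisfies $d_{KL}(f\,\|\,\Phi_*1)\le\delta$.*

*Proof.* Group all $d$ coordinates into pairs $(u,w)$, and let $N=1/\eta$ be an integer. On each pair, form the map $\psi_2\circ\psi_1^{-1}$ as in Lemma 4.1, now for the density $\eta+(1-\eta)\kappa(w-Nu)$. This density has uniform marginals and period $\eta$ in $u$, so $\psi_2$ moves points by at most $\eta$. If $\{Nu\}\le1-\eta$ and $w\in[\eta,1-\eta]$, the image of $(u,w)$ is thus within $\eta$ of $(u,\{Nu\})$ in each coordinate.

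Let $\Gamma$ be the resulting volume preserving flow of depth two. In squared $L^2$-distance, $f\circ\Gamma$ is within $3d^2K^2\eta$ of a function of the $u$-coordinates. The same holds for its $u$-marginal $g\ge1/K$, which is its orthogonal projection onto such functions. Hence
$$d_{KL}(f\,\|\,\Gamma_*g)=d_{KL}(f\circ\Gamma\,\|\,g)\le\int\frac{(f\circ\Gamma-g)^2}{g}\le3d^2K^3\eta .$$
Choose $\eta$ so that this is at most $\delta$, and generate $g$ by Theorem 4.4 in dimension $d/2$. These four layers neither use nor move the $w$-coordinates, so we may declare as many of those active as is needed to reach $d/2$. ∎

Finally, part (b) relies on regularity up to the boundary. On $\mathbb R^d$, a coupling layer transforms each active coordinate by an increasing bijection of $\mathbb R$ that depends on the passive ones. If nothing is required at infinity, one layer can be saved. A single layer is not universal [18].

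**Theorem 5.3.** *Let $f$ be a positive continuous density on $\mathbb R\times\mathbb R^m$. Assume that the marginal density $\bar f$ of $y$ and the conditional distribution function $F(t|y)$ are of class $C^k$. Then $f$ is the image of the standard Gaussian density under two coupling layers that are $C^k$-diffeomorphisms of $\mathbb R^d$.*

*Proof.* Choose a smooth integrable $g:\mathbb R\to(0,1]$ with $g(z)\le\min\{\bar f(y):|y|_\infty\le|z|\}$. Then $\bar f(y)\ge\prod_jg(y_j)$. We apply the distribution function of $g/\int g$ to each $y_j$, and the Gaussian distribution function to each noise coordinate. These elementwise maps can be absorbed into the two layers constructed below. The noise is now uniform on $(0,1)^d$, and the marginal of $y$ is a $C^k$-density $p$ on $(0,1)^m$ with $\inf p>0$. The functions
$$p_n(y)=(1-2^{-n})\inf_z\big(p(z)+n|y-z|\big)$$
are positive and continuous on $I^m$, increase strictly with $n$, and converge to $p$ on the open cube.

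Every positive continuous function $r$ on $I^m$ with integral $\ell$ is a uniform limit of functions
$$\int_0^\ell\prod_jg_j(y_j,t)\,dt,$$
where the $g_j$ are smooth, each $g_j(\cdot,t)$ is a positive density, and $g_j=1$ for $t$ near $0$ and $\ell$. Indeed, approximate $r/\ell$ as in (3.3), stay at the $i$-th product for a time close to $\ell\lambda_i$, and interpolate the factors convexly during the short times that remain.

Start with $P_0=0$. Given $P_{n-1}<p_n$, approximate $r=\frac12(p_n+p_{n+1})-P_{n-1}$ in this way, and add the result to $P_{n-1}$. This yields $P_n$ with $p_n<P_n<p_{n+1}$. The lengths of the time intervals add up to $\lim\int P_n=1$. Their concatenation therefore gives a smooth positive density $\pi(t,y)=\prod_jg_j(y_j,t)$ on $[0,1)\times I^m$, with $\bar\pi=p$ on the open cube.

The first layer applies the quantile functions of the $g_j(\cdot,t)$ and generates $\pi$. The conditional distribution function $G(t|y)=\int_0^t\pi(z,y)\,dz/p(y)$ is of class $C^k$, has a positive $t$-derivative, and maps $(0,1)$ onto $(0,1)$. The second layer, $t\mapsto F^{-1}(G(t|y)\,|\,y)$, sends $\pi$ to the target. ∎

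## 6 Conclusion and Outlook

We have shown that the $d$ sequential steps of the Rosenblatt transformation are not needed for exact generation. Three coupling layers realize every positive Hölder density, this number is optimal for $d\ge7$, and four layers achieve polynomial conditioning. In the terminology of [2], the model error vanishes on a bounded hypothesis space of generators whose samples and densities are both computed in a constant number of parallel steps.

Some questions remain open. We do not know whether three layers suffice for polynomial bounds, and Theorem 5.1 (b) leaves out the dimensions below seven. Our results concern layers given by arbitrary Hölder functions, and do not bound the size of neural networks that implement them. Finally, it would be valuable to identify structured families, such as log-concave densities or weakly dependent Markov random fields, for which the dependence on $1/\min f$ can be removed at constant depth.

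## A Hölder Bounds for Coupling Layers

The following lemma is a version of the estimates in [2, App. A]. For a coupling layer, the inverse can be bounded without determinants, and no factor $d!$ appears.

**Lemma A.1.** *Consider functions of at most $d$ variables with norms at most $R$, and let denominators and layers have size at most $R$. Then the following have norms, respectively sizes, polynomial in $d$ and $R$:*

*(a) products and quotients of two functions, marginals, and primitives in one variable;*

*(b) the composition of a function with a map whose components have norms at most $R$;*

*(c) the inverse of a layer, the composition of two layers with the same active set, and the conjugate of a layer by an elementwise map.*

*Proof.* By the mean value theorem, derivatives of order less than $k$ have $\alpha$-Hölder seminorms at most $dR$. Integrals are differentiated under the integral sign. In the remaining cases of (a) and (b), the product and chain rules express a derivative of order at most $k$ as a sum of at most $Cd^k$ terms. Each term is a product of at most $C$ factors. Each factor is a derivative of the data or the reciprocal of a denominator, possibly composed with a $dR$-Lipschitz map. This bounds both the suprema and the Hölder seminorms.

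For (c), let $S=T^{-1}$. For $i\in B$ and $a\in A$,
$$\partial_iS_i=\frac1{g_i}\circ S,\qquad\partial_aS_i=-\frac{\partial_aT_i}{g_i}\circ S,$$
and the other first derivatives of $S_i$ vanish. Thus $S$ has a polynomial Lipschitz constant. Differentiating these identities up to $k-1$ times and arguing inductively as above, we bound $\|S_i\|$. By (a) and (b), the conditional densities $(1/g_i)\circ S$ of $S$ have polynomial size. The conditional densities of a composition or a conjugate are products of at most three functions covered by (b). ∎

## B Covering Numbers and Concentration

The first result is due to Kolmogorov and Tikhomirov [14], see also [21, Th. 2.7.1].

**Theorem B.1.** *For $0<\epsilon\le1$, the ball of radius $R$ in $C^{k,\alpha}(I^r)$ can be partitioned into at most $\exp(C\epsilon^{-r/(k+\alpha)})$ sets of diameter at most $\epsilon$ in the supremum norm, where $C=C(r,k,\alpha,R)$.*

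The second is Hoeffding's inequality [10].

**Theorem B.2.** *If $X_1,\dots,X_n$ are independent with values in $[0,M]$, then for every $\eta>0$,*
$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^n(X_i-\mathbb EX_i)\Big|>M\eta\Big)\le2e^{-2n\eta^2}.$$
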